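# MINIMAX REGRESSION ESTIMATION WITH $k$-WISE INDEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function from a Sobolev ball $W^m_p$ of integer order is observed at $n$ equidistant points. The errors are centered, have bounded moments, and are only $k$-wise independent. For every fixed $k\ge2$ and all $1\le p,r\le\infty$, except $m=p=1$, $r=\infty$, the exact order of the minimax mean-square $L^r$ error is found. One estimator, depending on the ball and on $r$, attains it for all $k$. For even $k$ the lower bounds hold for normally distributed errors with a known joint law. For absolutely continuous functions with a given bound on the variation, the minimax integrated mean-square error has order $n^{-1/2}$ if $k=2,3$, order $n^{-2/3}(\log n)^{1/3}$ if $k=4,5$, and order $n^{-2/3}$ if $k\ge6$. In particular, the least-squares trigonometric estimator is rate optimal on this class, among all estimators, when the errors are only assumed uncorrelated. For normal errors and $m>1/p$, independence of order at least a constant times $\log n$ is necessary and sufficient for the classical uniform rate.

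2020 *Mathematics Subject Classification*: 62G08, 62C20, 60E05.

*Key words and phrases*: regression function, minimax rate, limited independence, Riesz product, least squares method.

**1. Introduction.** Suppose that we observe
$$y_i=f(x_{in})+\eta_i,\qquad x_{in}=(i-1)/n,\qquad i=1,\dots,n,$$
where the unknown function $f:[0,1]\to\mathbb R$ belongs to
$$W=W^m_p(L)=\{f: f^{(m-1)}\text{ is absolutely continuous},\ \|f^{(m)}\|_p\le L\}.$$
Here $m\ge1$ is an integer, $1\le p\le\infty$ and $L>0$. An estimator $\widehat f$ is judged by $E\|\widehat f-f\|_r^2$, where $1\le r\le\infty$. We put $s=m-1/p$ and assume throughout that $s+1/r>0$. This excludes only $m=p=1$, $r=\infty$.

The errors are *$j$-wise independent* if every $j$ of them are independent. From now on the letter $k$ denotes an **even** integer, $k\ge2$. Our upper bounds use only the condition
$$E\Big|\sum_{i=1}^n c_i\eta_i\Big|^k\le\Big(k\sigma^2\sum_{i=1}^n c_i^2\Big)^{k/2}\qquad\text{for all real }c_i.\tag{1}$$
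For $k=2$ it holds for centered uncorrelated errors of variance $\sigma^2$. The left side depends only on the $k$-dimensional marginals, so (1) holds for $k$-wise independent $N(0,\sigma^2)$ errors. By the Marcinkiewicz–Zygmund inequality it also holds, with a suitable $\sigma$, for centered $k$-wise independent errors with bounded $k$th moments.

Popiński [19] assumed only uncorrelated errors and obtained the rate $n^{-1/2}$ for the least-squares trigonometric estimator when $m=p=1$, $r=2$. For independent normal errors, nonlinear estimators reach $n^{-2/3}$ on the same class [7], [13]. One may therefore ask whether the slower rate is due to the estimator or to the weaker assumption.

The same question arises for the whole classical theory [20], [14], [8]. For independent normal errors that theory gives the rate $n^{-2m/(2m+1)}$ if $r<(2m+1)p$. If $r>(2m+1)p$ or $r=\infty$, it gives
$$\Big(\frac{\log n}{n}\Big)^{t_\infty},\qquad t_\infty=\frac{2s+2/r}{2s+1}.\tag{2}$$

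We determine how much independence these rates require, and what replaces them when less is available. Let
$$t_k=\min\Big\{\frac{2m}{2m+1},\ \frac{2s+2/r}{2s+1+2/k}\Big\}.\tag{3}$$
The two fractions coincide exactly when
$$\frac{2m+1}{r}=\frac{2m}{k}+\frac1p.\tag{4}$$
Call the parameters *critical* if (4) holds and $p\ne k$, and put
$$R_n(k)=\begin{cases}\big((\log n)^{2/k}/n\big)^{t_k}&\text{for critical parameters},\\ n^{-t_k}&\text{otherwise}.\end{cases}$$

We prove that $R_n(k)$ is the minimax rate for centered $k$-wise, and also $(k+1)$-wise, independent errors with bounded $k$th moments. Section 2 gives the upper bound. Sections 3 and 4 construct errors for which it cannot be improved. Section 5 lets $k$ grow with $n$, and Section 6 returns to the trigonometric estimator.

The positive constants $c,C$ may depend on $m,p,r,L,\sigma$ and, unless stated otherwise, on $k$. The sign $\asymp$ denotes equality up to such constants. Where convenient, a function is identified with the vector of its values at the points $x_{in}$.

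**2. Convergence rate of a minimum distance estimator.** Let $n\ge\max(2m,k)$, and let $J$ be the largest integer with $2^J\le n/(2m)$. A dyadic interval $I=[l2^{-j},(l+1)2^{-j})\subset[0,1)$ of level $j\le J$ contains $n_I\ge n|I|/2\ge m$ observation points. For $u\in\mathbb R^n$, fit a polynomial of degree less than $m$ to $u$ at these points by least squares. Let $A_I(u)$ be the root mean square of the fitted values.

Every polynomial $T$ of degree less than $m$ satisfies $\sup_I|T|\le CA_I(T)$. To see this, apply Lagrange's formula to $\lfloor n_I/m\rfloor$ disjoint systems of $m$ observation points with spacing $\lfloor n_I/m\rfloor/n$, and average. Approximating a function $h$ by its Taylor polynomial, we deduce
$$\sup_I|h|\le C\Big(A_I(h)+|I|^{m-1}\int_I|h^{(m)}|\Big).\tag{5}$$

Let $E_jw$ be the function obtained by averaging $w\ge0$ over the intervals of level $j$. Put
$$A_j^u(x)=\max\{A_I(u):x\in I,\ |I|\ge2^{-j}\},\qquad B_j^w=2^{-jm}E_jw.$$
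The sequence $A_j^u(x)$ is nondecreasing in $j$. Since $m\ge1$, the sequence $B_j^w(x)$ is nonincreasing. Define
$$\Phi(u)=\sup_{w\ge0,\ \|w\|_p\le2L}\Big\|\min_{0\le j\le J}\max(A_j^u,B_j^w)\Big\|_r.$$
This function is even and continuous. It is also subadditive. Indeed, if the minima at a point $x$ for $u$ and $u'$ are attained at $j\le j'$, then at that point
$$\max(A_j^{u+u'},B_j^w)\le\max(A_j^u,B_j^w)+A_{j'}^{u'}.$$

Take a sequence in $W$ whose vectors of values are dense among those of $W$. Let $\widetilde f_n$ be its first member satisfying
$$\Phi(y-\widetilde f_n)<\inf_{g\in W}\Phi(y-g)+1/n.$$
This estimator is measurable and uses neither $k$ nor $\sigma$. For $f\in W$, (5) and subadditivity give
$$\|\widetilde f_n-f\|_r\le C\Phi(\widetilde f_n-f)\le C(2\Phi(\eta)+1/n).\tag{6}$$

It remains to estimate $\Phi(\eta)$. Write $A_j=A_j^\eta$, $B_j=B_j^w$ and $\varepsilon=\sqrt{k/n}$. The variable $n_IA_I(\eta)^2$ is a sum of $m$ squares of linear forms in $\eta$ with unit coefficient vectors. Hence (1) and Minkowski's inequality yield $(EA_I(\eta)^k)^{1/k}\le C\varepsilon|I|^{-1/2}$. Summing over the levels up to $j$, and using Jensen's inequality for $E_jw$, we get
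$$(E\|A_j\|_k^k)^{1/k}\le C\varepsilon2^{j/2},\qquad\|B_j\|_p\le2L\,2^{-jm}.\tag{7}$$
Put $H_j=\min(A_j,B_{j-1})$. By considering the first $j$, if any, for which $A_j(x)\ge B_j(x)$, we see that
$$\min_{0\le j\le J}\max(A_j,B_j)\le A_0+B_J+\max_{1\le j\le J}H_j.\tag{8}$$

A function $g$ which is constant on the intervals of level $j$ satisfies $\|g\|_r\le2^{j(1/q-1/r)_+}\|g\|_q$. Apply this to $H_j$ with $1/q=t/k+(1-t)/p$, where $0\le t\le1$. Since $H_j\le A_j^tB_{j-1}^{1-t}$, Hölder's inequality and (7) give
$$\big(E\sup_w\|H_j\|_r^2\big)^{1/2}\le C\varepsilon^t2^{je(t)},\tag{9}$$
where
$$e(t)=\max\{t(m+\tfrac12)-m,\ \ t(s+\tfrac12+\tfrac1k)-s-\tfrac1r\}.$$
The function $e$ increases with slope at least $1/2$ and vanishes at $t_k\in(0,1)$. In particular $e(0)\le-t_k/2$, so that
$$(EA_0^2)^{1/2}+\sup_w\|B_J\|_r\le C\varepsilon+C2^{Je(0)}\le C\varepsilon^{t_k}.\tag{10}$$
None of the constants in (5)–(10) depends on $k$.

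Suppose that the parameters are not critical. Then the two affine functions defining $e$ either have different zeros or coincide. Thus $e$ is affine, with a slope $\beta\ge1/2$, on some interval $[t_k-\zeta,t_k+\zeta]\subset(0,1)$. Using (9) at its two endpoints, we obtain
$$\sum_{j=1}^J\big(E\sup_w\|H_j\|_r^2\big)^{1/2}\le C\varepsilon^{t_k}\sum_j\min\{(\varepsilon2^{j\beta})^\zeta,(\varepsilon2^{j\beta})^{-\zeta}\}\le C_\zeta\,\varepsilon^{t_k}.\tag{11}$$

Now let the parameters be critical. Then $t=t_k=2m/(2m+1)$ and $1/r=t/k+(1-t)/p$. Define $Y\ge0$ by
$$Y^k=\sum_{j=1}^J2^{-jk/2}\|A_j\|_k^k.$$
By (7), $EY^k\le CJ\varepsilon^k$. We claim that, for every admissible $w$,
$$\big\|\max_jH_j\big\|_r\le CY^t.\tag{12}$$
Since $t/2=m(1-t)$, we have
$$H_j\le C\big(\max_{1\le l\le J}2^{-l/2}A_l\big)^t\big(\max_lE_lw\big)^{1-t}.$$
For $p>1$, Hölder's inequality and Doob's maximal inequality now give (12).

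For $p=1$ the maximal inequality is not available. In this case $1<r<k$, and (4) reads $(k-r)m/(r-1)=k/2$. For $\xi>0$ put $T_j=\xi2^{jm/(r-1)}$. Let $\omega(z)=\min(z^{r-1},1/z)$, with $\omega(0)=0$. Distinguishing the cases $A_j>T_j$ and $A_j\le T_j$, we find
$$H_j^r\le T_j^{r-k}A_j^k+\min(B_{j-1},T_j)^r=\xi^{r-k}2^{-jk/2}A_j^k+2^m\xi^{r-1}(E_{j-1}w)\,\omega(B_{j-1}/T_j).$$
The last factor is constant on the intervals of level $j-1$, so $E_{j-1}w$ may be replaced by $w$ when we integrate. The ratios $B_{j-1}(x)/T_j$ decrease at least geometrically, whence $\sum_j\omega(B_{j-1}/T_j)\le C$. Consequently,
$$\sum_j\|H_j\|_r^r\le\xi^{r-k}Y^k+C\xi^{r-1}.$$
Take $\xi=Y^{k/(k-1)}$, or let $\xi\to0$ if $Y=0$. As $k(r-1)/(k-1)=tr$, this proves (12).

Combining (6), (8) and (10)–(12), we arrive at the upper bound.

THEOREM 2.1. *For every even $k\ge2$ and all errors satisfying* (1), *the estimator $\widetilde f_n$, which depends only on the data and on $m,p,r,L$, satisfies*
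$$\sup_{f\in W}E\|\widetilde f_n-f\|_r^2\le CR_n(k).$$

The idea of minimizing a multiscale measure of the residuals and then interpolating is due to Nemirovskii [14]. The pointwise argument for $p>1$ is of the kind introduced by Hedberg [10]. Upper bounds for wavelet thresholding under moment conditions were studied in [5] and [1]. For independent errors, heavy tails need not affect the optimal rate, since local medians can remove them [4]. It is therefore not evident that $k$ should enter the minimax rate when every error is normal. The next two sections show that it does.

**3. Errors which imitate a signal.** For a product probability measure $\lambda=\bigotimes\lambda_i$ on $\mathbb R^b$, let $\mathcal P_j(\lambda)$ be the set of probability measures with the same $j$-dimensional marginals as $\lambda$. We write $\gamma$ for the standard normal law on $\mathbb R^b$, $P^v$ for the translate of $P$ by $v$, and $|v|$ for the Euclidean norm.

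We look for an error law $P$ and a measure $Q$, of mass bounded away from zero, such that
$$P\ge\rho Q,\qquad P^v\ge Q.\tag{13}$$
Then, with probability of order $\rho$, pure noise looks like noise plus the signal $v$. For independent normal errors, restricting $\gamma^v$ to the half-space $\langle x-v,v\rangle\le0$ gives (13) with
$$P=\gamma,\qquad Q(\mathbb R^b)\ge1/2,\qquad\rho=e^{-|v|^2/2}.\tag{14}$$
Under $k$-wise independence we shall replace this exponential by a power.

LEMMA 3.1. *Let $u_i=u_i(x_i)\ge-1$ be bounded functions with $\int u_i\,d\lambda_i=0$, and let $0<\tau\le1$. Let $j=k$, or let $j=k+1$ and assume in addition that all $u_i\le1$. If*
$$\prod_i(1+\tau^2u_i^2)^{1/2}\,\lambda\le MP'\qquad\text{for some }P'\in\mathcal P_j(\lambda),$$
*then*
$$\prod_i(1+u_i)\,\lambda\le2(4/\tau)^kMP\qquad\text{for some }P\in\mathcal P_j(\lambda).$$

Proof. For complex $z$ put $U_z=\prod_i(1+zu_i)$. Set $V_z=U_z$ if $j=k$, and $V_z=(U_z+U_{-z})/2$ if $j=k+1$. In both cases $V_1\ge U_1/2\ge0$, and each $j$-dimensional marginal of $V_z\lambda$ is a polynomial in $z$ of degree at most $k$.

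Let $c_0,\dots,c_k$ be the Lagrange coefficients which express the value of such a polynomial at $1$ through its values at the purely imaginary nodes $z_l=\mathrm i\tau(2l/k-1)$. Then
$$\sum_l|c_l|\le\sum_l\frac{(\sqrt2)^k(k/2\tau)^k}{l!\,(k-l)!}\le(4/\tau)^k=:A.$$
Put $h=\operatorname{Re}\sum_lc_lV_{z_l}$. The measures $h\lambda$ and $V_1\lambda$ have the same $j$-dimensional marginals. Because the nodes are imaginary, $|h|\le A\prod_i(1+\tau^2u_i^2)^{1/2}$, and so $h\lambda\le AMP'$. Therefore
$$P=P'+\frac{(V_1-h)\lambda}{AM}$$
dominates $U_1\lambda/(2AM)$ and belongs to $\mathcal P_j(\lambda)$. ∎

LEMMA 3.2. *There are absolute constants $b_0,C_0$ with the following property. Let $b\ge b_0$ and $k\le b^{1/4}$. Let $\max_i|v_i|\le\delta\le1/3$, $0<\tau\le1$ and $\tau^2\delta^2b\le k$. Then* (13) *holds with $\rho=(\tau/C_0)^k$, some $P\in\mathcal P_k(\gamma)$, and some $Q$ of mass at least $1/4$.*

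*If $\delta\le\exp(-1-2\sqrt{\log b})$, one can take $P\in\mathcal P_{k+1}(\gamma)$. Without this restriction one can take $P\in\mathcal P_{k+1}(\lambda)$, where $\lambda$ is the product of centered Laplace laws of variance $1$.*

Proof. Put $T=1+2\sqrt{\log b}$ and $\chi(x)=\max(-T,\min(x,T))$. Define $u_i$ by
$$1+u_i=e^{v_i\chi(x_i)}/Z_i,\qquad Z_i=\int\cosh(v_i\chi(x_i))\,d\gamma\in[1,e^{v_i^2/2}].$$
Then
$$\int u_i\,d\gamma=0,\qquad|u_i|\le\delta e^T,\qquad\int u_i^2\,d\gamma\le e^{2\delta^2}-1\le7\delta^2.$$
Let $2Q$ be the restriction of $\gamma^v$ to $[-T,T]^b$. Its mass is at least $1-2/b\ge1/2$, and $2Q\le\prod_i(1+u_i)\gamma$.

We use Lemma 3.1 twice. Write $(1+\tau^2u_i^2)^{1/2}=Z_i'(1+u_i')$ with $\int u_i'\,d\gamma=0$. Since $\tau^2\delta^2\le k/b$,
$$1\le Z_i'\le1+\frac{7k}{2b},\qquad\sum_i\|u_i'\|_\infty^2\le\frac{k^2e^{4T}}{b}\le1,$$
provided that $b_0$ is large. Apply Lemma 3.1 to the $u_i'$, with $1$ in place of $\tau$, with $M=e^{1/2}$, and with $\gamma$ as the dominating law. We obtain $P'\in\mathcal P_{k+1}(\gamma)$ such that
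$$\prod_i(1+\tau^2u_i^2)^{1/2}\gamma\le e^{7k/2}4^{k+1}P'.$$
A second application, to the $u_i$, gives $2Q\le(C_0/\tau)^kP''$ with $P''\in\mathcal P_k(\gamma)$. If $\delta e^T\le1$, we can take $P''\in\mathcal P_{k+1}(\gamma)$. The law $P=(\gamma+P'')/2$ satisfies (13).

In the Laplace case let $1+u_i$ be the exact likelihood ratio of the shift by $v_i$. Then $|u_i|\le3\delta\le1$. One application of Lemma 3.1, with $P'=\lambda$ and $M=e^{9k/2}$, gives $\lambda^v\le(C_0/\tau)^kP''$ with $P''\in\mathcal P_{k+1}(\lambda)$. Take $Q=\lambda^v/2$ and $P=(\lambda+P'')/2$. ∎

For critical parameters the errors must imitate signals of many overlapping widths at once. We shall first match moments and then pass to exact independence by the next lemma. For a law $\mu$ on $\mathbb R^b$ with a density in $L^2(\gamma)$, define its Hermite moments $\mu_\alpha$ by
$$\int e^{\langle u,x\rangle-|u|^2/2}\,d\mu(x)=\sum_\alpha\mu_\alpha\frac{u^\alpha}{\alpha!}.\tag{15}$$
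Here $\alpha$ runs over multi-indices, and $|\alpha|=\sum\alpha_i$. The norm of a signed measure is its total variation.

LEMMA 3.3. *Let $\mu=F\gamma$ be a probability measure with $F\in L^2(\gamma)$. Suppose that $\mu_\alpha=0$ for $1\le|\alpha|\le j$, and that $|\mu_\alpha|\le\theta^{|\alpha|}$ for all $\alpha$, where $b\theta^4\le1$. Then there is an absolutely continuous $P\in\mathcal P_j(\gamma)$ with*
$$\|P-\mu\|\le3^{j+2}\theta^2\sqrt b\,(1+b\theta^2)^{j/2}.$$

Proof. Under $\gamma$, the signs of the coordinates are uniform and independent of their moduli. For fixed moduli, let $G$ be the part of degree at most $j$ of the Walsh expansion of $F-1$ in the signs. Equivalently, $G$ is the part of the Hermite expansion of $F-1$ in which $\alpha$ has at most $j$ odd entries.

Thus $\int G^2d\gamma$ is the sum of $\mu_\alpha^2/\alpha!$ over these $\alpha\ne0$. In each nonzero term $|\alpha|>j$, so some entry of $\alpha$ is at least $2$. Subtracting $2$ from this entry, we get
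$$\int G^2d\gamma\le b\theta^4\sum_{l\le j}\binom bl\sinh^l(\theta^2)\cosh^{b-l}(\theta^2)\le2b\theta^4(1+b\theta^2)^j.$$

Fix the moduli again. A polynomial $q$ of degree at most $j$ in the signs satisfies Bonami's inequality $\|q\|_4\le3^{j/2}\|q\|_2$ (see [15, Ch. 9]). Hence $\|q\|_2\le3^j\|q\|_1$. Let $\beta$ be $3^j$ times the $L^2$ norm of $G$ in the signs. By the Hahn–Banach theorem there is a function $h$ of the signs with $|h|\le\beta$ and with the same Walsh coefficients of degree at most $j$ as $G$. Choosing the one of least $L^2$ norm makes $h$ measurable in the moduli.

Let $P$ have the nonnegative density $(F-h+\beta)/(1+\beta)$ with respect to $\gamma$. For fixed moduli, this density has the same Walsh coefficients of degree at most $j$ as the constant $1$. So under $P$ the moduli keep their law, and given the moduli any $j$ signs are independent and uniform. Hence $P\in\mathcal P_j(\gamma)$. The average of $F$ over the signs is at most $1+\beta$, and therefore
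$$\|P-\mu\|\le\int\frac{2\beta+\beta F}{1+\beta}\,d\gamma\le3\int\beta\,d\gamma\le3^{j+1}\Big(\int G^2d\gamma\Big)^{1/2}.\qquad∎$$

It is known that limited independence does not imply the central limit theorem [11], [3]. The possible large deviations of $k$-wise independent bits were studied through the moment problem in [2] and [17]. Riesz products with imaginary coefficients are a classical device in the theory of lacunary series (see [21]). The correction of the signs in Lemma 3.3 follows O'Donnell and Zhao [16], who bounded the distance to $k$-wise uniformity on the discrete cube.

**4. Lower bounds for the mean-square error.** By rescaling we may take $\sigma=1$. We define the errors independently on the index ranges $\nu<i\le2\nu$, $\nu=1,2,4,\dots$, with laws which do not depend on $n$. For a given $n$ we use the range with $2\nu\le n<4\nu$.

Divide this range into $\lfloor\nu/b\rfloor$ blocks of $b$ consecutive indices. The error vectors on the blocks are independent and have a common law $P$. All errors not so specified, including those for small $\nu$, are independent with the same one-dimensional law. If $P\in\mathcal P_j$, the whole sequence is $j$-wise independent.

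Fix a nonzero $\varphi\in C^\infty(\mathbb R)$, supported in $(0,1)$, with $|\varphi|\le1$ and $\varphi(1-x)=-\varphi(x)$. For a set $I=\{i_0+1,\dots,i_0+\ell\}$ of indices in the range, put
$$\varphi_I(x)=\varphi\big((nx-i_0+1/2)/\ell\big).$$
The values $\varphi_I(x_{in})$ do not depend on $n$, vanish for $i\notin I$, and sum to zero. Disjoint sets give functions with disjoint supports, and
$$\|\varphi_I\|_r\asymp(\ell/\nu)^{1/r},\qquad\|\varphi_I^{(m)}\|_p\asymp(\ell/\nu)^{-s}.\tag{16}$$

On each block take the same, up to translation, finite family of functions $g_I$. Each $g_I$ is a multiple of $\varphi_I$, with $I$ contained in the block. Let $v_I\in\mathbb R^b$ be its vector of values there.

LEMMA 4.1. *Suppose that numbers $\rho_I>0$ with $\sum_I\rho_I\le1/2$ and measures $Q_I$ of masses $q_I$ satisfy*
$$P\ge\sum_I\rho_IQ_I,\qquad P^{v_I}\ge Q_I.\tag{17}$$
*Form a random function $f^*$ by placing on each block, independently, at most one of the $g_I$, where $g_I$ has probability $\rho_I$. Form $f^\circ$ in the same way with probabilities $\rho_Iq_I$. Then, for every estimator $\widehat f$ and every $S>0$,*
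$$\sup_{f\in W}E\|\widehat f-f\|_r^2\ge\frac{S^2}4\Big(\frac12\Pr(\|f^\circ\|_r\ge S)-\Pr(f^*\notin W)\Big).$$

Proof. Take $f^*$, independent of the errors, as the regression function. Let $\pi_I$ be the uniform law on $\{0,g_I\}$. By (17), the joint law of the signal and the data on one block dominates $\sum_I\rho_I\,\pi_I\otimes Q_I$. It is thus a mixture in which the normalized $I$th term has weight $\rho_Iq_I$.

Obtain $f^{**}$ from $f^*$ by interchanging $0$ and $g_I$ on every block drawn from the $I$th term, for all $I$. Then $(f^{**},y)$ has the same law as $(f^*,y)$, and $\|f^*-f^{**}\|_r$ has the same law as $\|f^\circ\|_r$. By the triangle inequality,
$$2\Pr(\|\widehat f-f^*\|_r\ge S/2)\ge\Pr(\|f^\circ\|_r\ge S).$$
Removing the event $f^*\notin W$ gives the assertion. ∎

We apply the lemma in three ways. In each of them $n$ is large and $c_0>0$ is a sufficiently small constant.

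(a) *The first exponent in* (3). Put $d=\nu^{1/(2m+1)}$ and $b=\lfloor\nu/d\rfloor$. Use the single function $g_I=c_0d^{-m}\varphi_I$, where $I$ is the whole block. Then $|v_I|\le1$, so (14) allows $P=\gamma$ and $\rho_I=1/2$. By (16), $f^*$ always belongs to $W$. With probability tending to one, $f^\circ$ occupies at least one eighth of the blocks. We may thus take $S=cd^{-m}$, which gives the lower bound $cn^{-2m/(2m+1)}$.

(b) *The second exponent in* (3). For later use we admit two situations: either $k$ is fixed, or $s>0$ and $k\le\log n$. In the latter, the constants and the required size of $n$ will not depend on $k$. Put
$$d=(\nu/k)^{1/(2s+1+2/k)},\qquad b=\lfloor\nu/d\rfloor=\lfloor kd^{2s+2/k}\rfloor,\qquad\delta=c_0d^{-s}.$$
Use $g_I=\delta\varphi_I$, where $I$ is the whole block. In both situations $\log d\ge c\log n$, $b\to\infty$ and $k\le b^{1/4}$.

We claim that (17) holds with $\rho_I=1/d$ and $q_I\ge1/4$. Let $\tau=C_0d^{-1/k}$. If $\tau\le1$, this follows from Lemma 3.2, because $\tau^2\delta^2b\le C_0^2c_0^2k\le k$. If $\tau>1$, which does not occur for fixed $k$, then
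$$|v_I|^2\le c_0^2kd^{2/k}\le c_0^2C_0^2\log n\le2\log d,$$
and (14) applies.

The number of blocks lies between $d/2$ and $2d$. Hence $\Pr(f^\circ\ne0)\ge1-e^{-1/8}>0.1$. By Markov's inequality, $f^*$ occupies more than $100$ blocks with probability at most $0.02$. Otherwise $f^*\in W$ by (16). Taking $S=\|g_I\|_r\asymp d^{-s-1/r}$, we obtain
$$\sup_{f\in W}E\|\widehat f-f\|_r^2\ge c\,(k/n)^{(2s+2/r)/(2s+1+2/k)}.\tag{18}$$
The errors used here are $k$-wise independent and normal. If $s>0$, then $\delta\le n^{-c}$, and Lemma 3.2 makes them $(k+1)$-wise independent. If $s=0$, it provides $(k+1)$-wise independent Laplace errors with the same lower bound.

(c) *Critical parameters.* Now $t=2m/(2m+1)$, $1/r=t/k+(1-t)/p$ and $p\ne k$.

We begin with a law on the line. For $a\ge1$, Lagrange interpolation gives real numbers $c_l(a)$, $0\le l\le k/2$, and a constant $K\ge1$ depending only on $k$, such that
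$$\sum_lc_l(a)(-l^2)^j=a^{2j}\quad(0\le j\le k/2),\qquad\sum_l|c_l(a)|e^{l^2/2}\le Ka^k.$$
Put $\rho(a)=a^{-k}/(4K)$. Let $\Gamma_a$ have the density
$$1+2\rho(a)\Big(e^{-a^2/2}\cosh az-\sum_lc_l(a)e^{l^2/2}\cos lz\Big)$$
with respect to $N(0,1)$. Then
$$\Gamma_a\ge\tfrac12N(0,1)+\rho(a)N(a,1),\tag{19}$$
$$G_a(w):=\int e^{wz-w^2/2}d\Gamma_a(z)=1+2\rho(a)\Big(\cosh aw-\sum_lc_l(a)\cos lw\Big).$$
Thus $\Gamma_a$ is a probability law, $G_a(w)=1+O(w^{k+2})$, and $|G_a^{(j)}(0)|\le(a+k)^j$ for all $j$.

Next we choose the widths. Put $\Lambda=\log\nu$, and define $a_\ell$ by
$$a_\ell^{1-k/p}=c_0\Lambda^{-1/p}\ell^{m+1/2}\nu^{-m}.\tag{20}$$
Fix a small $\kappa>0$. Let $b$ be a power of two with $a_b\asymp\nu^{2\kappa}$, so that $b=\nu^{t+O(\kappa)}$. Choose $\kappa'\in(0,\kappa]$ so small that $\nu^\kappa\le a_\ell\le\nu^{3\kappa}$ for all
$$\ell=b2^{-j},\qquad0\le j\le\kappa'\log_2\nu.$$
There are $\asymp\Lambda$ such lengths. Let $I$ run over the dyadic sub-blocks of these lengths in one block; there are at most $2\nu^\kappa$ of them. For $I$ of length $\ell$ put
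$$a_I=a_\ell,\qquad\rho_I=\rho(a_\ell),\qquad\psi_I=c_1\ell^{-1/2}\varphi_I,\qquad g_I=a_I\psi_I.$$
Then $\sum_I\rho_I\to0$ and $\rho_I\ge c\nu^{-3k\kappa}$.

Regard the $\psi_I$ as vectors in $\mathbb R^b$. If $I'\subset I$ have lengths $\ell'\le\ell$, then $|\langle\psi_I,\psi_{I'}\rangle|\le Cc_1^2(\ell'/\ell)^{3/2}$, because $\varphi$ is Lipschitz and the entries of $\psi_{I'}$ sum to zero. The absolute row sums of the Gram matrix are therefore at most $Cc_1^2$. We fix $c_1$ so that $\sum_I\psi_I\psi_I^{\mathsf T}\le\mathrm{Id}$. Let $\mu$ be the law of
$$X+\sum_Iz_I\psi_I,\qquad X\sim N\Big(0,\mathrm{Id}-\sum_I\psi_I\psi_I^{\mathsf T}\Big),\quad z_I\sim\Gamma_{a_I},\tag{21}$$
where all the variables are independent.

If the $z_I$ were standard normal, (21) would have law $\gamma$. So $d\mu/d\gamma$ is a conditional expectation of the product of the densities of the $\Gamma_{a_I}$. In particular it is positive and belongs to $L^2(\gamma)$. The left side of (15) equals $\prod_IG_{a_I}(\langle u,\psi_I\rangle)$. Hence $\mu_\alpha=0$ for $1\le|\alpha|\le k+1$.

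This power series is majorized, coefficient by coefficient, by
$$\exp\Big(\sum_iu_i\sum_I(a_I+k)|\psi_I(x_{in})|\Big).$$
It follows that $|\mu_\alpha|\le\theta^{|\alpha|}$ with $\theta=b^{-1/2}\nu^{4\kappa}$. For small $\kappa$, Lemma 3.3 yields $P\in\mathcal P_{k+1}(\gamma)$ with
$$\|P-\mu\|\le\nu^{-t/2+O(\kappa)}=o\big(\min_I\rho_I\big).\tag{22}$$

We now verify (17). By (19) we may write $\Gamma_{a_I}=\rho_IN(a_I,1)+(1-\rho_I)\Gamma_I^0$ with a probability law $\Gamma_I^0$. Let $M_I$ be the law of the sum in (21) when $z_I\sim N(a_I,1)$ and $z_{I'}\sim\Gamma^0_{I'}$ for $I'\ne I$. As $\prod_I(1-\rho_I)\ge1/2$, (19) gives
$$\mu\ge\tfrac12\sum_I\rho_IM_I,\qquad\mu^{v_I}\ge\tfrac14M_I.$$
Put $D=\min(1,dP/d\mu)$ and $Q_I(dx)=\frac14D(x)D(x-v_I)M_I(dx)$. Since $D\mu\le P$, these measures satisfy (17). By (22),
$$q_I\ge\tfrac14\big(1-(2/\rho_I+4)\|P-\mu\|\big)\ge1/8.$$

For each $\ell$, the number of functions $g_I$ of length $\ell$ occurring in $f^*$ is binomial, and the same is true for $f^\circ$. Both means are of order
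$$\rho(a_\ell)\nu/\ell\ge\nu^{1-t-O(\kappa)}.$$
By Chebyshev's inequality, with probability tending to one all these $O(\Lambda)$ counts are within a factor $2$ of their means. On that event, (16) and (20) give, for $p<\infty$,
$$\|(f^*)^{(m)}\|_p^p\le C\sum_\ell a_\ell^{-k}\big(a_\ell\ell^{-1/2}(\nu/\ell)^m\big)^p\le Cc_0^p.$$
For $p=\infty$, the disjointness of the supports and (20) give $\|(f^*)^{(m)}\|_\infty\le Cc_0$. In either case $f^*\in W$.

Finally, $1-k/r=(1-t)(1-k/p)$. So (20) implies $a_\ell^{1-k/r}\ell^{-1/2}\asymp\Lambda^{-(1-t)/p}\nu^{-t/2}$ for every $\ell$. On the same event,
$$\|f^\circ\|_r\ge c\Big(\sum_\ell\big(a_\ell^{1-k/r}\ell^{-1/2}\big)^r\Big)^{1/r}\ge c\Lambda^{1/r-(1-t)/p}\nu^{-t/2}=c\Lambda^{t/k}\nu^{-t/2}.$$
Lemma 4.1 now gives the lower bound $cR_n(k)$.

Together, (a), (b) and (c) establish the following result.

THEOREM 4.1. *Let $k\ge2$ be even. There is a sequence $\eta_1,\eta_2,\dots$ of $k$-wise independent $N(0,\sigma^2)$ variables, whose law depends on $k,m,p,r,L,\sigma$ but not on $n$ or $f$, such that for all large $n$,*
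$$\inf_{\widehat f}\sup_{f\in W}E\|\widehat f-f\|_r^2\ge cR_n(k).$$
*The infimum is over all estimators, including those which use the law of the sequence.*

*The same bound holds for a $(k+1)$-wise independent sequence. Its terms are $N(0,\sigma^2)$, except when $m=p=1$ and $t_k<2/3$; in that case they are centered Laplace variables of variance $\sigma^2$.*

In the exceptional case we do not determine the risk for $(k+1)$-wise independent errors that are known to be normal. When only a moment bound is prescribed there is no exception, and Theorems 2.1 and 4.1 give the rate for every order of independence.

COROLLARY 4.1. *Let $j\ge2$, and let $k$ be the largest even integer not exceeding $j$. Let $\mathcal E_j$ be the class of centered $j$-wise independent errors with $E\eta_i^k\le k!\,\sigma^k$. Then*
$$\inf_{\widehat f}\ \sup_{f\in W,\ \eta\in\mathcal E_j}E\|\widehat f-f\|_r^2\asymp R_n(k).$$
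*The rate $n^{-2m/(2m+1)}$ is attainable if and only if $2m/k<(2m+1)/r-1/p$ or $p=r=k$.*

Slower rates under dependence are known from [9] and [12], where they are caused by long-range correlation. The errors in Theorem 4.1 are uncorrelated. The minimax theory under second moment assumptions in [18] concerns repeated observations of the whole mean vector, whereas here each coordinate is observed once. We know of no earlier determination of the minimax rate as a function of the order of independence.

**5. Growing order of independence.** By Corollary 4.1, no fixed order of independence gives the rate (2) in its range. To find the order needed, let $\mathcal R_n(j)$ be the minimax risk over $f\in W$ and all $j$-wise independent $N(0,\sigma^2)$ errors $\eta_1,\dots,\eta_n$.

THEOREM 5.1. *Assume that $s>0$, and that $r>(2m+1)p$ or $r=\infty$. Then, for all large $n$ and all even $k$ with $2\le k\le\log n$,*
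$$\mathcal R_n(k)\asymp(k/n)^{(2s+2/r)/(2s+1+2/k)},$$
*with constants independent of $k$. The estimator $\widetilde f_n$ attains this order.*

Proof. The lower bound is (18). For the upper bound it suffices to check that $\zeta$ in (11) can be chosen independently of $k$.

Under our assumptions, $t_k$ is the second fraction in (3), and $0<t_2\le t_k\le t_\infty<1$. The second affine function in the definition of $e$ exceeds the first by
$$t/k+(1-t)/p-1/r.$$
If $r=\infty$, this is nonnegative on $[0,1]$. If $(2m+1)p<r<\infty$, then $(1-t_\infty)/p>1/r$, so it is nonnegative on $[0,t_\infty+\zeta]$ for some $\zeta>0$ independent of $k$. In both cases we may also take $\zeta<\min(t_2,1-t_\infty)$. Now (6), (8), (10) and (11) give the bound $C(k/n)^{t_k}$. ∎

Put $z=(\log n)/k\ge1$. Since $t_\infty-t_k\asymp1/k$ uniformly in $k$, the ratio of $(k/n)^{t_k}$ to (2) lies between $z^{-t_\infty}e^{cz}$ and $z^{-t_\infty}e^{Cz}$. It is therefore bounded exactly when $z$ is bounded. As $\mathcal R_n(j)$ is nonincreasing in $j$, we obtain a necessary and sufficient condition.

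COROLLARY 5.1. *Under the assumptions of Theorem* 5.1, *a sequence of integers $j(n)\ge2$ satisfies*
$$\mathcal R_n(j(n))=O\big((n^{-1}\log n)^{t_\infty}\big)$$
*if and only if $\liminf_{n\to\infty}j(n)/\log n>0$.*

For $p=r=\infty$ this concerns Stone's uniform rate $(n^{-1}\log n)^{2m/(2m+1)}$ [20]. Under pairwise independence that rate is replaced by $n^{-m/(m+1)}$.

**6. Optimality of the least-squares trigonometric estimator.** For $2N+1\le n$, let $\widehat f_N$ be the trigonometric polynomial of period $1$ and degree at most $N$ fitted to the data by least squares.

Suppose that the errors are centered and uncorrelated with variance $\sigma^2$, and that $N\asymp n^{1/2}$. The inequality preceding Corollary 3.1 of [19] gives $E\|\widehat f_N-f\|_2^2\le Cn^{-1/2}$ for absolutely continuous $f$, uniformly when $\|f\|_1$ and $\|f'\|_1$ are bounded. Adding a constant to $f$ does not change $\widehat f_N-f$, so the bound is uniform over $W^1_1(L)$.

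For $m=p=1$ and $r=2$ we have $t_k=\min\{2/3,k/(k+2)\}$, and $k=4$ is critical. Theorem 4.1 and Corollary 4.1 therefore answer the question raised in the introduction.

COROLLARY 6.1. *For centered uncorrelated errors of variance $\sigma^2$, the estimator $\widehat f_N$ with $N\asymp n^{1/2}$ is minimax on $W_1^1(L)$ in integrated mean-square error, up to a constant factor. No estimator improves its rate even for a certain known sequence of pairwise independent normal errors. For errors in $\mathcal E_j$, the minimax integrated mean-square error on $W_1^1(L)$ has order*
$$n^{-1/2}\quad(j=2,3),\qquad n^{-2/3}(\log n)^{1/3}\quad(j=4,5),\qquad n^{-2/3}\quad(j\ge6).$$

There is a similar conclusion for other norms. Let $W_{\rm per}$ consist of the $f\in W$ with $f^{(l)}(0)=f^{(l)}(1)$ for $0\le l<m$. The functions used in Section 4 vanish near the endpoints, so Theorem 4.1 also holds for $W_{\rm per}$.

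THEOREM 6.1. *Let $1<r<\infty$, and suppose that $r\le\min(p,k)$ or $r\ge\max(p,k)$. Put*
$$\beta=m-(1/p-1/r)_+,\qquad\beta'=1/2+(1/k-1/r)_+.$$
*If* (1) *holds and $N\asymp n^{1/(2\beta+2\beta')}$, then $\widehat f_N$ attains the minimax rate:*
$$\sup_{f\in W_{\rm per}}E\|\widehat f_N-f\|_r^2\le CR_n(k).$$

Proof. We use the classical inequalities of Bernstein, Jackson, Nikolskii and M. Riesz (see [6], [21]). Note that $N=o(n)$. By discrete orthogonality, $\widehat f_N=\mathcal Sy$, where
$$\mathcal Su(x)=\frac1n\sum_iu_iD_N(x-x_{in})$$
and $D_N$ is the Dirichlet kernel. The squares of the weights sum to $(2N+1)/n$. Thus (1) gives $E\|\mathcal S\eta\|_k^k\le C(N/n)^{k/2}$, and Nikolskii's inequality gives $E\|\mathcal S\eta\|_r^2\le CN^{2\beta'}/n$.

Write $|u|_r=(n^{-1}\sum|u_i|^r)^{1/r}$. For absolutely continuous $g$ and any $q\ge1$, comparison of $g$ with $g(x_{in})$ on each cell of the design shows that
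$$|g|_r\le\|g\|_r+n^{-1+(1/q-1/r)_+}\|g'\|_q.\tag{23}$$
Let $r'$ be the conjugate exponent of $r$. The same comparison and Bernstein's inequality give $|T|_{r'}\le C\|T\|_{r'}$ for trigonometric polynomials $T$ of degree at most $N$. Fourier partial sums are uniformly bounded on $L^{r'}$, so duality yields $\|\mathcal Su\|_r\le C|u|_r$.

Let $T$ be a de la Vallée Poussin mean of $f$ whose degree is at most $N$ and of order $N$, and put $g=f-T$. Jackson's inequality gives $\|g'\|_p\le CN^{1-m}$. Combined with Nikolskii's inequality over dyadic degrees, it also gives $\|g\|_r\le CN^{-\beta}$. Since $\mathcal ST=T$, (23) with $q=p$ implies
$$\|f-\mathcal Sf\|_r=\|g-\mathcal Sg\|_r\le CN^{-\beta}.$$
The risk is therefore at most $C(N^{-2\beta}+N^{2\beta'}/n)\le Cn^{-\beta/(\beta+\beta')}$. The exponent $\beta/(\beta+\beta')$ is the first fraction in (3) if $r\le\min(p,k)$, and the second if $r\ge\max(p,k)$. In both cases the bound is at most $CR_n(k)$. ∎
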